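# Mutual Information Caps Cross-Modal Neighbor Alignment Only Below Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders of two modalities are commonly compared by the overlap of their $k$-nearest-neighbor lists in a gallery of $n$ paired samples. Huh et al. (2024) conjectured that, for lossy observations, alignment is capped by the mutual information between the modalities and by the capacity of the models. We determine this cap, measuring capacity by embedding dimension. For mutual information $I$ and dimension $d$, it is asymptotically $\min\{1,\ I/\log(n/(k\tau_d))\}$ when $n\gg k\tau_d$, where $\tau_d$ is the strict kissing number. When $k\tau_d\gg n$, which requires only logarithmic dimension, the cap disappears: arbitrarily little information permits alignment close to one. The cause is hubs, the items retrieved by many queries.

We then find the best alignment for every individual data distribution, up to a factor that tends to one as $k$ grows. For Gaussian modalities with correlation $\rho$, we obtain the optimal power law in $k/n$ at every level of hubness. Its exponent runs from $(1-\rho)/(1+\rho)$ with unrestricted hubs to $(1-\rho^2)/(1+\rho^2)$ without them.

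## 1 Introduction

The Platonic Representation Hypothesis holds that models trained on different modalities approach a common representation (Huh et al., 2024). Its main evidence is the mutual $k$-nearest-neighbor (m$k$NN) score: an image and its caption each retrieve $k$ items from a paired gallery, and the score is the fraction that the two lists share.

The original argument for the hypothesis assumes that each modality determines the underlying event. For lossy or noisy observations, Huh et al. (2024, Sec. 6) proposed that alignment reaches only a level capped by the mutual information between the inputs and by the capacity of each model. They left the development of this proposal open. They also asked whether their score of about $0.16$ should be regarded as high or low. Koepke et al. (2026) have since found that the score falls substantially on larger galleries. To interpret either observation, one needs to know what the best possible encoders would score.

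We answer this question for arbitrary encoders, regardless of architecture or training. The conjectured cap holds, with a sharp constant, while the embedding dimension is below a threshold of order $\log(n/k)$. Above the threshold it fails. In high dimension, every query can retrieve the same few items, so the modalities only need to agree on which items those are. That costs almost no information.

We therefore also determine what limits alignment when dimension is unrestricted. With hubs, the limit is how well the modalities can agree on a rare event. Without hubs, the query and the retrieved item must both survive the noise, and the ceiling can be polynomially lower.

**Contributions.** (1) We find the sharp information cap on m$k$NN alignment and the dimension at which it disappears (Thm. 1). (2) We characterize the best alignment for every data distribution (Thm. 2). (3) We prove a second ceiling for encoders with few hubs, and show that cosine similarity asymptotically attains it for Gaussian data (Thm. 3). (4) For Gaussian data, we find the exact decay exponent at every level of hubness (Thm. 4).

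## 2 Related Work

**Measuring Neighbor Alignment.** Counting the common edges of two neighbor graphs goes back to Friedman and Rafsky (1983). Gröger et al. (2026) calibrate alignment scores against random permutations and find that local neighborhood agreement survives. Koepke et al. (2026) study large galleries, and Tjandrasuwita et al. (2025) study the effect of shared and unique information. These works describe chance levels and observed scores. Our subject is the largest attainable score.

**Theory of Cross-Modal Alignment.** The closest upper bounds that we know concern centered kernel alignment (CKA). Kutlu (2026) factors linear CKA into a scene-level term and reliability terms. Mashiah et al. (2026) bound Gaussian CKA by conditioning on the shared semantics and applying Cauchy–Schwarz. Our proof of Thm. 3 uses the same two steps, but conditions on the query in one modality and the gallery in the other. We know of no earlier sharp, encoder-independent ceiling for m$k$NN.

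**Hubs and Agreement without Communication.** Hubs are a familiar feature of high-dimensional retrieval (Radovanović et al., 2010), and dimension limits the in-degree of a neighbor graph (Stone, 1977; Miller et al., 1997). Agreement on rare events is classically controlled by hypercontractivity and noise stability (Nelson, 1973; Ahlswede and Gács, 1976; Borell, 1985). In particular, the exponent $(1-\rho)/(1+\rho)$ is known from common-randomness extraction (Bogdanov and Mossel, 2011). We use these tools, and a Fano-type argument, to prove bounds for neighbor lists that explicit encoders attain.

## 3 Theoretical Analysis: From Mutual Information to m$k$NN

We define alignment and hubness in Sec. 3.1 and state the information cap in Sec. 3.2. All proofs are in App. A.

### 3.1 Setup

**Notations.** A *source* is the law $P$ of a pair $(X,Y)$ on standard Borel spaces. We assume that each of $X$ and $Y$ includes a private uniform coordinate, independent of everything else. Adding these coordinates leaves the mutual information $I(X;Y)$ unchanged and allows randomized encoders. Logarithms are natural.

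Draw a query $(X_0,Y_0)$ and a gallery $(X_j,Y_j)_{j=1}^n$ independently from $P$. Fix $1\le k<n$ and put $\delta=k/n$.

An *encoder* of $X$ is a measurable map $f$ into a Euclidean space such that
$$\|f(X_0)-f(X_1)\|\ne\|f(X_0)-f(X_2)\|\quad\text{almost surely}.$$
Encoders $g$ of $Y$ are defined likewise. Some condition on ties is necessary, since constant maps with ties broken by index would be perfectly aligned. Encoders may depend on $P$, $n$ and $k$, so they may even be trained on separate paired data. Cosine similarity is the special case of unit-norm encoders.

Let $N_f\subset\{1,\dots,n\}$ index the $k$ gallery points closest to $f(X_0)$, and define $N_g$ from $g(Y_0)$ in the same way. The *alignment* is
$$A(f,g)=\frac1k\,\mathbb E\,|N_f\cap N_g|.$$
This is the expected m$k$NN score on a batch of $n+1$ pairs. Its chance level is $\delta$.

**Hubness.** The popularity of item 1 is the fraction of queries that retrieve it:
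$$\pi_f=\Pr(1\in N_f\mid X_1,\dots,X_n).$$
Its mean is $\delta$. The *hubness* of $f$ is
$$H_f=\mathbb E[\pi_f^2]/\delta^2\in[1,1/\delta].$$
Equivalently, $\delta H_f$ is the expected fraction shared by the lists of two independent queries. Thus $H_f=1$ means that all items are equally popular, and $H_f=1/\delta$ means that all queries retrieve the same list.

**Capacity.** We measure capacity by the embedding dimension $d$. The *strict kissing number* $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise angles greater than $60^\circ$. It satisfies $e^{d/8}\le\tau_d\le3^d$ (App. A.7).

### 3.2 Connecting Information, Dimension and Alignment

Let $\mathrm{Cap}(I,d,n,k)$ be the supremum of $A(f,g)$ over all sources with $I(X;Y)\le I$ and all encoders into $\mathbb R^d$. By definition, this is the best bound on alignment in terms of these four quantities. Put
$$L=\log\frac{n}{k\,\tau_d}.$$

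**Theorem 1 (Information cap).** Let $I,d,n,k$ vary so that $n/k\to\infty$ and $I$ stays above a positive constant.

1. If $L\to+\infty$, then
$$\mathrm{Cap}(I,d,n,k)=(1+o(1))\min\Big\{1,\frac IL\Big\}.$$
2. If $L\to-\infty$, then $\mathrm{Cap}(I,d,n,k)\to1$.
3. If $L/\log\log(n/k)\to+\infty$, the formula in part 1 also holds when only one encoder is restricted to dimension $d$.

Parts 1 and 3 prove the conjectured cap and show that limiting either model is enough. Part 2 shows that mutual information alone gives no cap. The transition occurs at $d=\Theta(\log(n/k))$: part 1 applies when $d\le0.9\log(n/k)$, and part 2 when $d\ge9\log(n/k)$.

Intuitively, one neighbor list can serve a fraction of about $\tau_d\delta$ of all queries. Selecting the same list in both modalities then costs $L$ nats of shared information. A budget of $I$ nats pays for a fraction $I/L$ of the queries.

For fixed encoders and finite mutual information, the theorem forces alignment to vanish as $n/k\to\infty$. On the other hand, $\tau_{768}>10^{41}$, so experiments with common embedding sizes lie far inside the regime of part 2.

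**A cap that can be measured.** Let $B(f,g)$ be the alignment obtained when $X_0$ and $Y_0$ are drawn independently while the gallery stays paired. In every dimension, Lemma 1 gives
$$\mathrm{kl}(A\,\|\,B)\le I(X;Y),\tag{1}$$
where $\mathrm{kl}$ is the binary relative entropy. Permuting the entire pairing gives the baseline $\delta$ instead. By part 2, inequality (1) is false with $\delta$ in place of $B$.

> **Message of Section 3:** Mutual information caps neighbor alignment at $I/\log(n/(k\tau_d))$. Above logarithmic dimension, shared hubs remove the cap.

## 4 Rare Events and Hubs Set the Ceiling of a Given Source

Thm. 1 optimizes over sources. We now fix the source and allow any dimension. Define its *agreement profile* by
$$\Gamma_P(\delta)=\sup\big\{\mathbb E[\alpha(X)\beta(Y)]:\ 0\le\alpha,\beta\le1,\ \ \mathbb E\alpha\le\delta,\ \mathbb E\beta\le\delta\big\}.$$
This is the largest probability that the two modalities raise a flag together, when each does so with probability at most $\delta$. Put $c_k=\max\{1/32,\ 1-4k^{-1/3}\}$.

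### 4.1 Unrestricted Encoders

**Theorem 2 (Ceiling of a source).** For every source and all $1\le k<n$,
$$c_k\,\frac{\Gamma_P(\delta)}{\delta}\ \le\ \sup_{f,g}A(f,g)\ \le\ \big(1+k^{-1/2}\big)^2\,\frac{\Gamma_P(\delta)}{\delta}.$$

The bounds agree up to an absolute constant, and their ratio tends to one as $k\to\infty$. Two examples show how far this ceiling can be from mutual information.

*Little information and a high ceiling.* Let the modalities share only a variable $W$, equal to $i\ge1$ with probability $\varepsilon2^{-i}$ and to $0$ otherwise. Then $I(X;Y)\to0$ as $\varepsilon\to0$. By binary expansion, every $\delta\le\varepsilon$ is the probability of a set of values of $W$, so $\Gamma_P(\delta)=\delta$. The ceiling of this one source is at least $c_k$ for every $n\ge k/\varepsilon$.

*Infinite information and a low ceiling.* For $0<\rho<1$, the *Gaussian source* $P_\rho$ has $X=(\xi_l)_{l\ge0}$ and $Y=(\zeta_l)_{l\ge0}$, together with the private coordinates. The pairs $(\xi_l,\zeta_l)$ are independent standard normal pairs with correlation $\rho$. Here $I(X;Y)=\infty$. By Borell's inequality, the profile is
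$$\Lambda_\rho(\delta)=\Pr(\xi_0\ge z,\ \zeta_0\ge z),\qquad\text{where }\Pr(\xi_0\ge z)=\delta.$$
The ceiling decays polynomially in $\delta$, as Thm. 4 makes precise.

Any jointly Gaussian vectors with canonical correlations at most $\rho$ can be simulated from $P_\rho$ using private noise. Upper bounds for $P_\rho$ therefore cover all such vectors, and all nonlinear observations made separately from each of them.

### 4.2 Encoders with Few Hubs

The encoders that attain Thm. 2 rely on hubs. To bound other encoders, we use two *round-trip* sources. The source $P_{XX}$ consists of two copies of $X$ that are conditionally independent given $Y$, and $P_{YY}$ is defined symmetrically. Write $H=\min\{H_f,H_g\}$.

**Theorem 3 (Round-trip ceiling).** For every source and all encoders,
$$A(f,g)\le\big(1+k^{-1/2}\big)\big(1+\sqrt{H-1}\big)\,\frac{\sqrt{\Gamma_{P_{XX}}(\delta)\,\Gamma_{P_{YY}}(\delta)}}{\delta}.$$
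For the Gaussian source,
$$A(f,g)\le\big(1+\sqrt{H-1}\big)\,\frac{\Lambda_{\rho^2}(\delta)}{\delta}.$$
For this source, cosine similarity on $m$ raw coordinates satisfies $H_f,H_g\to1$ and $\lim A\ge c_k\Lambda_{\rho^2}(\delta)/\delta$ as $m\to\infty$.

Removing hubs from just one encoder thus replaces $\rho$ by $\rho^2$. Among encoders with $H\to1$, no nonlinear processing improves on cosine similarity by more than the factor $1/c_k$.

For example, at $\rho^2=1/2$ and $\delta=0.01$, the ratio $\Lambda_{\rho^2}(\delta)/\delta$ is about $0.13$. A score of the size reported by Huh et al. therefore need not indicate poor encoders, even when mutual information is infinite.

The last result covers all intermediate levels of hubness. For $\eta\in[0,1]$, define
$$\psi_\eta(\lambda)=\frac1{1+\rho^2\lambda}-\frac{\eta}{1+\lambda}-\frac{(1-\eta)\rho^2}{\lambda+\rho^2},\qquad\theta(\eta)=\max_{1\le\lambda\le1/\rho}\psi_\eta(\lambda).$$

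**Theorem 4 (Gaussian decay law).** Fix $\rho\in(0,1)$ and $\eta\in[0,1]$. For the source $P_\rho$, all encoders with $H\le\delta^{-\eta}$ satisfy
$$A(f,g)\le\delta^{\theta(\eta)}.$$
Conversely, along any sequence with $\delta\to0$, there are unit-norm encoders with $H\le\delta^{-\eta-o(1)}$ and $A(f,g)\ge\delta^{\theta(\eta)+o(1)}$. The function $\theta$ is continuous and decreasing, with
$$\theta(0)=\frac{1-\rho^2}{1+\rho^2},\qquad\theta(1)=\frac{1-\rho}{1+\rho}.$$

In this model, even encoders optimized anew for each gallery size lose alignment at a polynomial rate. Decay with gallery size, taken alone, does not show that models have failed to learn what the modalities share.

> **Message of Section 4:** The ceiling of a source is its ability to agree on rare events. Without hubs, that agreement must survive a round trip between the modalities.

## 5 Conclusions and Summary

We determined the information cap proposed by Huh et al. for their alignment score. It holds below a logarithmic dimension threshold and fails above it. We also characterized the ceiling of each source and found the optimal Gaussian decay law at every level of hubness.

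The original conjecture was informal, and reading capacity as embedding dimension is our formalization. Thm. 1 does not describe the critical window $k\tau_d\asymp n$. Thm. 4 constrains the smaller hubness, and we do not determine the intermediate exponents when both are constrained. How close trained models come to their ceilings remains an empirical question. The quantities $B$ and $H$ would help answer it, and both can be estimated from the neighbor lists already used for m$k$NN.

## A Proofs

### A.1 Rationale

**Theorem 1: information selects a list.** The overlap of two lists is a test of whether their queries are paired, so mutual information limits how far $A$ can exceed $B$ (Lemma 1). Dimension limits $B$ through the kissing number (Lemma 2). Clusters built from kissing configurations attain the resulting bound (Lemma 3).

**Theorem 2: retrieval is a rare event.** Given all other samples, an item is retrieved when it falls in a ball of mass about $\delta$ (Lemma 4). Conversely, an encoder can put the items of any chosen rare event at the front of every list (Lemma 5).

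**Theorems 3 and 4: the query is also noisy.** Given the query in one modality and the gallery in the other, the two lists are independent (Lemma 6). One list is then exposed to gallery noise and the other to query noise. Hubness controls the second effect. Encoders with Gaussian similarity scores give matching lower bounds (Lemma 7).

### A.2 Setting

Since encoders have no ties, the distance from almost every query to a random item has a continuous law. By exchangeability,
$$\Pr(1\in N_f\mid X_0)=\delta,\qquad\delta A(f,g)=\Pr(1\in N_f\cap N_g).\tag{2}$$
For any $[0,1]$-valued $\alpha,\beta$, scaling each down to have mean at most $\delta$ gives
$$\mathbb E[\alpha(X)\beta(Y)]\le\max\Big\{1,\frac{\mathbb E\alpha}\delta\Big\}\max\Big\{1,\frac{\mathbb E\beta}\delta\Big\}\,\Gamma_P(\delta).\tag{3}$$
If a random variable $U$ has mean $\delta$, the triangle inequality gives
$$\big\|\max\{1,U/\delta\}\big\|_2\le1+\sqrt{\operatorname{Var}U}/\delta.\tag{4}$$

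### A.3 The Information Cap

**Lemma 1 (Information bound).** Inequality (1) holds. Moreover,
$$A\log\frac A{eB}\le I(X;Y),\qquad B=\frac{\mathbb E[\pi_f\pi_g]}\delta\le\delta\sqrt{H_fH_g}.$$

*Proof.* Given a query pair, draw a paired gallery and output one with probability $|N_f\cap N_g|/k$, and zero otherwise. This bit has mean $A$ when the query has law $P$, and mean $B$ when it has law $P_X\otimes P_Y$. Data processing gives (1). The first displayed inequality follows because
$$(1-A)\log\frac{1-A}{1-B}\ge(1-A)\log(1-A)\ge-A.$$
For independent queries, the two lists are independent given the gallery. Hence $B=(n/k)\mathbb E[\pi_f\pi_g]$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 2 (Dimension limits hubness).** If $g$ maps into $\mathbb R^d$, then $H_g\le4\tau_d$. For every encoder $f$,
$$B(f,g)\le e\lceil\log(1/\delta)\rceil\,\tau_d\,\delta.$$

*Proof.* We first recall the in-degree argument of Miller et al. (1997). Take finitely many distinct points without distance ties, and fix one of them, $z$. Let $R$ be the set of points that have $z$ among their $\ell$ nearest neighbors.

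Select the point $x\in R$ farthest from $z$. Delete from $R$ all points within distance $\|x-z\|$ of $x$, including $x$. This deletes at most $\ell$ points. Repeat until $R$ is empty. If $x'$ is selected after $x$, then
$$\|x-x'\|>\|x-z\|\ge\|x'-z\|,$$
so the angle at $z$ exceeds $60^\circ$. At most $\tau_d$ points are selected, and the original set $R$ has size at most $\tau_d\ell$.

Now pool the encoded gallery with $m$ independent queries, and put $\ell=k+m-1\le km$. Let $D$ count the pooled points that have item 1 among their $\ell$ nearest neighbors. Then $D\le\tau_d\ell$, and $\mathbb ED=\ell$ by exchangeability. Any query that retrieves item 1 from the original gallery is counted by $D$. The $n+m-1$ points other than item 1 are exchangeable, so
$$\mathbb E\pi_g^m\le\frac{\mathbb E\binom Dm}{\binom{n+m-1}m}\le\frac{\mathbb ED^m}{n^m}\le\tau_d^{\,m-1}(m\delta)^m.$$
Taking $m=2$ bounds $H_g$. For $m=\lceil\log(1/\delta)\rceil$, Hölder's inequality and $0\le\pi_f\le1$ give
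$$\delta B=\mathbb E[\pi_f\pi_g]\le\delta^{1-1/m}\,\tau_dm\delta\le e\,m\,\tau_d\,\delta^2.\qquad∎$$

**Lemma 3 (Kissing clusters).** Let $M\ge2$ and $N\ge1$ be integers, and let $0\le s\le\tau_d\delta/(2M)$. Suppose that $q=N(M\delta+s)\le1$. There are a source and encoders into $\mathbb R^d$ with
$$A\ge q\Big(1-\frac{14}M\Big),\qquad I(X;Y)\le q\log\frac{e(M^2+1)}{M\delta+s}.$$
If $N=q=1$, then $I(X;Y)=h_2(M\delta)+2M\delta\log M$, where $h_2$ is the binary entropy.

*Proof.* **The source.** Put $Q=M^2$. The modalities consist of a shared discrete variable $W$ and private noise. For each cluster $c\in\{1,\dots,N\}$, the variable $W$ has

- $Q$ *core* values $(c,1),\dots,(c,Q)$, each of probability $M\delta/Q$;
- one *satellite* value $(c,*)$, of probability $s$.

The remaining probability $1-q$ goes to one background value.

The mutual information is the entropy of $W$. The cluster label, with background as one further label, has entropy
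$$q\log\frac1{M\delta+s}+(1-q)\log\frac1{1-q}\le q\log\frac e{M\delta+s}.$$
The rest of $W$ contributes at most $q\log(Q+1)$. This proves the information bound. The formula for $N=q=1$ follows by first revealing whether $W$ is a core value.

**The encoders.** Take a strict kissing configuration of size $\tau_d$, and a unit vector $w$ orthogonal to none of its members. After possibly replacing $w$ by $-w$, at least half of the members have positive inner product with $w$. Call these $v_1,\dots,v_r$. Their pairwise distances exceed one. Choose $0<\varepsilon<1/2$ so that
$$\varepsilon<\langle v_i,w\rangle\quad\text{for all }i,\qquad1+2\varepsilon<\|v_i-v_{i'}\|\quad\text{for }i\ne i'.$$
Each encoder privately draws $U$ uniformly from $[0,1]$ and $i$ uniformly from $\{1,\dots,r\}$. It outputs

- $10cw+\varepsilon Tw$, with $T=(l-1+U)/Q$, if $W=(c,l)$;
- $10cw+v_i+\varepsilon Uw$ if $W=(c,*)$;
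- $\varepsilon Uw$ for the background value.

The output law is a mixture of uniform laws on segments, so there are no ties.

**The rankings.** Condition on a query in cluster $c$. Let $T_0$ be its value of $T$ if it is a core query, and set $T_0=1$ if it is a satellite query. By the choice of $\varepsilon$, the core items of cluster $c$ are ranked in increasing order of $R_j=|T_j-T_0|$.

The only other items that can precede a core item of this cluster are those at the query's own satellite $v_i$, if it has one. Their expected number is at most $ns/r\le k/M$ in each modality.

Let $K_X$ consist of the first $k$ core items of cluster $c$ in the $X$ ranking, or all of them if there are fewer. Define $K_Y$ likewise. Then $|K_X|=|K_Y|$, and
$$\mathbb E|K_X\setminus N_f|\le k/M,\qquad\mathbb E|K_Y\setminus N_g|\le k/M.$$
The number of core items in cluster $c$ is binomial with mean $Mk$. By Chebyshev's inequality, it is below $k$ with probability at most $M/(M-1)^2\le4/M$. Thus $\mathbb E|K_X|\ge k(1-4/M)$.

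**The overlap.** The two modalities share the level $l$, so $|R_j^X-R_j^Y|\le2/Q$. Suppose that $j\in K_X\setminus K_Y$. There is then some $j'\in K_Y\setminus K_X$. Since $R^Y_{j'}<R^Y_j$, we have $R^X_{j'}\le R^X_j+4/Q$.

Let $R^*$ be the $k$th smallest value of $R^X$ among this cluster's core items other than $j$. Then $R^X_j\le R^*\le R^X_{j'}$, so
$$R^X_j\in[R^*-4/Q,\ R^*].$$
This interval depends only on the query and the other items. Item $j$ is a core item of cluster $c$ with probability $M\delta$, and its value of $T$ is then uniform. Hence $\Pr(j\in K_X\setminus K_Y)\le8M\delta/Q$. Summing over $j$ gives $\mathbb E|K_X\setminus K_Y|\le8k/M$.

The expected overlap for this query is therefore at least $k(1-4/M-8/M-2/M)$. The query lies in a cluster with probability $q$. ∎

**Proof of Theorem 1.** *Upper bounds.* Lemmas 1 and 2 give $B\le Ce^{-L}$, with $C=4$ in part 1 and $C=e\lceil\log(1/\delta)\rceil$ in part 3. In both cases $\log C=o(L)$. If $A>I/L$, then $\log A\ge-\log L-O(1)$, and Lemma 1 gives
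$$I\ge A\big(L+\log A-\log(eC)\big)\ge(1-o(1))AL.$$
Together with $A\le1$, this proves the upper bounds.

*Lower bounds in parts 1 and 3.* Fix $M>14$, and set
$$s=\frac{\tau_d\delta}{2M},\qquad C_M=\log\big(2eM(M^2+1)\big),\qquad q^*=\min\Big\{1,\frac I{L+C_M}\Big\}.$$
Apply Lemma 3 with $N=\lfloor q^*/(M\delta+s)\rfloor$. Since $M\delta+s\le(M+1)e^{-L}=o(q^*)$, we have $q=(1-o(1))q^*$. The mutual information is at most $q(L+C_M)\le I$. The alignment is at least $(1-14/M-o(1))\min\{1,I/L\}$. Let $M\to\infty$.

*Part 2.* Fix $M>14$. Since $\delta\to0$ and $\tau_d\delta\to\infty$, Lemma 3 eventually applies with $N=1$ and $s=1-M\delta$. The mutual information tends to zero, and $A\ge1-14/M$. Let $M\to\infty$. ∎

### A.4 The Ceiling of a Source

**Lemma 4 (One item).** Let the gallery be drawn from $P$. Let the query pair be independent of it, with the marginals of $P$ and any joint law. Then
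$$\Pr(1\in N_f\cap N_g)\le(1+k^{-1/2})^2\,\Gamma_P(\delta).$$

*Proof.* Condition on the query and on items $2,\dots,n$. Item 1 belongs to $N_f$ exactly when it is closer to the query than the $k$th nearest of these items. Let $U$ be the conditional probability of this event, and define $V$ likewise for $g$.

Each of $U,V$ is distributed as the $k$th smallest of $n-1$ independent uniform variables. Its mean is $\delta$, and its variance is $k(n-k)/(n^2(n+1))\le\delta^2/k$. Apply (3) to item 1, average, and use Cauchy–Schwarz and (4). ∎

**Lemma 5 (Flags).** Suppose that the items carry independent, identically distributed pairs of flags, one per modality. Each flag is raised with probability at most $\gamma\delta$, and both are raised with probability $p$. Suppose that each ranking puts its flagged items first. Then
$$A\ge\frac p{2\delta}\quad\text{if }\gamma=\tfrac14,\qquad A\ge\big(1-2k^{-1/3}\big)\frac p\delta\quad\text{if }\gamma=1-k^{-1/3}.$$

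*Proof.* A doubly flagged item is in both lists unless, in some modality, at least $k$ other items are flagged. For one modality, this has probability at most $\gamma$ by Markov's inequality, and at most $1/((1-\gamma)^2k)$ by Chebyshev's inequality. It is independent of the item's own flags. Take a union bound over the modalities and sum over items. ∎

**Proof of Theorem 2.** The upper bound follows from Lemma 4 and (2).

For the lower bound, take $\alpha,\beta$ as in the definition of $\Gamma_P(\delta)$. Using private noise, flag an observation with probability $\gamma\alpha(X)$ in the first modality and $\gamma\beta(Y)$ in the second. Then $p=\gamma^2\mathbb E[\alpha\beta]$.

Encode each observation by a private, uniformly random direction in $\mathbb R^m$, with length 1 if it is flagged and length 2 otherwise. As $m\to\infty$, all inner products among the $n+1$ directions tend to zero in probability. Flagged items therefore come first with probability tending to one.

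The two choices of $\gamma$ in Lemma 5 give the factors $1/32$ and, for $k\ge64$,
$$(1-k^{-1/3})^2(1-2k^{-1/3})\ge1-4k^{-1/3}.$$
Thus $\sup A\ge c_k\mathbb E[\alpha\beta]/\delta$. Take the supremum over $\alpha,\beta$. ∎

### A.5 The Round-Trip Ceiling

By symmetry, we assume $H=H_g$ in the upper bounds below. Put
$$Z=(X_0,Y_1,\dots,Y_n),\qquad u=\Pr(1\in N_f\mid Z),\qquad v=\Pr(1\in N_g\mid Z).$$

**Lemma 6 (Crossed conditioning).** $\delta A(f,g)=\mathbb E[uv]$.

*Proof.* Given $Z$, the list $N_f$ depends only on $(X_1,\dots,X_n)$, and $N_g$ depends only on $Y_0$. These are conditionally independent, because the query pair is independent of the gallery. Now use (2). ∎

**Lemma 7 (Gaussian scores).** Fix $n$ and $k$. Let each of $\varphi_X,\varphi_Y:\mathbb R\to\mathbb R$ be linear, or bounded and measurable. For the source $P_\rho$, there are unit-norm encoders $f_m,g_m$ with the following property.

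Consider the rankings by $f_m$ and $g_m$ for a paired query, and the ranking by $g_m$ for a second, independent query. As $m\to\infty$, they converge jointly in law to the decreasing rankings of
$$\varphi_X(G_j)+S_j,\qquad\varphi_Y(G'_j)+S'_j,\qquad\varphi_Y(G'_j)+S''_j.$$
Here the vectors $(G_j,G'_j,S_j,S'_j,S''_j)$ are independent and Gaussian with standard marginals. The only nonzero correlations are $\operatorname{corr}(G_j,G'_j)=\rho$ and $\operatorname{corr}(S_j,S'_j)=\rho^2$.

*Proof.* Let $\hat\xi$ be the unit vector in the direction of $(\xi_1,\dots,\xi_m)$. Define
$$f_m(X)=(\hat\xi\cos\omega,\ \sin\omega),\qquad\omega=\frac\pi4+\frac{\varphi_X(\xi_0)}{\sqrt m},$$
and define $g_m$ likewise. For large $m$, we have $\cos\omega\ne0$ almost surely, so there are no ties.

Index samples by superscripts. A Taylor expansion and the law of large numbers give
$$2\sqrt m\Big(\langle f_m(X_0),f_m(X_j)\rangle-\frac{\sin\omega^{(0)}}{\sqrt2}\Big)=\varphi_X(\xi_0^{(j)})+\frac1{\sqrt m}\sum_{l=1}^m\xi_l^{(0)}\xi_l^{(j)}+o_{\Pr}(1).$$
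The left side induces the neighbor ranking. The same expansion holds for $g_m$ and either query.

Apply the multivariate central limit theorem to all these sums. Each summand has variance one. The only nonzero covariance between different sums is
$$\mathbb E\big[\xi_l^{(0)}\xi_l^{(j)}\zeta_l^{(0)}\zeta_l^{(j)}\big]=\rho^2.$$
The sums are independent of the coordinates with index $0$. The limiting scores have no ties, so the rankings converge. ∎

Both $A(f_m,g_m)$ and $H_{g_m}$ are expectations of functions of these rankings. They therefore converge to the corresponding values for the limiting scores.

**Proof of Theorem 3.** The quantity $\mathbb Eu^2$ is the probability that the same query $X_0$ retrieves item 1 from two galleries whose paired items have law $P_{XX}$. Lemma 4 gives
$$\mathbb Eu^2\le(1+k^{-1/2})^2\,\Gamma_{P_{XX}}(\delta).$$
The quantity $\mathbb Ev^2$ is the probability that two queries with joint law $P_{YY}$ retrieve item 1 from the same gallery. Given the gallery, the set of queries that retrieve it has probability $\pi_g$. By (3) and (4),
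$$\mathbb Ev^2\le\mathbb E\big[\max\{1,\pi_g/\delta\}^2\big]\,\Gamma_{P_{YY}}(\delta)\le\big(1+\sqrt{H_g-1}\big)^2\,\Gamma_{P_{YY}}(\delta).$$
Lemma 6 and Cauchy–Schwarz prove the first claim.

For $P_\rho$, both round-trip sources are $P_{\rho^2}$. Given $X_0$, the event $\{1\in N_f\}$ has probability $\delta$ by (2). Borell's inequality, applied to the entire gallery, gives the sharper estimate $\mathbb Eu^2\le\Lambda_{\rho^2}(\delta)$. This proves the second claim.

Finally, take $\varphi_X=\varphi_Y=0$ in Lemma 7. These encoders rank by cosine similarity on $m$ raw coordinates. In the limit, independent queries have independent uniform lists, so $H_g\to1$. By symmetry, $H_f\to1$.

Flag each limiting score when it exceeds its upper $\gamma\delta$ quantile. Both flags are raised with probability $\Lambda_{\rho^2}(\gamma\delta)$. This is at least $\gamma^2\Lambda_{\rho^2}(\delta)$, as one sees by multiplying both functions in the definition of the profile by $\gamma$. Lemma 5 gives the factor $c_k$ as before. ∎

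### A.6 The Gaussian Decay Law

**Proof of Theorem 4.** *Upper bound.* Fix $\lambda\in[1,1/\rho]$, and take the conjugate exponents $q=1+\lambda$ and $q'=1+1/\lambda$.

For fixed $X_0$, the variable $u$ is the conditional probability, given the $Y$ gallery, of an event of probability $\delta$ for the $X$ gallery. Hypercontractivity (6) gives
$$\|u\|_q\le\delta^{1/(1+\rho^2\lambda)}.$$
For a fixed $Y$ gallery, $v$ is the conditional probability, given $X_0$, of an event of probability $\pi_g$ for $Y_0$. Hence
$$\mathbb Ev^{q'}\le\mathbb E\pi_g^{\,r},\qquad r=\frac{q'}{1+\rho^2(q'-1)}=\frac{1+\lambda}{\lambda+\rho^2}\in[1,2].$$
Interpolating between the first two moments of $\pi_g$ gives
$$\mathbb E\pi_g^{\,r}\le\delta^{2-r}(H_g\delta^2)^{r-1}\le\delta^{\eta+(1-\eta)r}.$$
By Lemma 6 and Hölder's inequality, $\delta A$ is at most $\delta$ raised to the power
$$\frac1{1+\rho^2\lambda}+\frac{\eta\lambda}{1+\lambda}+\frac{(1-\eta)\lambda}{\lambda+\rho^2}=1+\psi_\eta(\lambda).$$
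Optimizing over $\lambda$ proves the bound.

*Shape of the exponent.* For each $\lambda$, the function $\psi_\eta(\lambda)$ is affine in $\eta$ with slope in $(-1,0)$. Thus $\theta$ is continuous and decreasing. Also,
$$\psi_\eta'(\lambda)=-\frac{\rho^2}{(1+\rho^2\lambda)^2}+\frac\eta{(1+\lambda)^2}+\frac{(1-\eta)\rho^2}{(\lambda+\rho^2)^2}.$$
On $[1,1/\rho]$, we have $\psi_0'\le0$ with equality at $1$, and $\psi_1'\ge0$ with equality at $1/\rho$. This gives the stated values of $\theta(0)$ and $\theta(1)$. It also gives $\psi_\eta'(1)\ge0\ge\psi_\eta'(1/\rho)$. We may therefore fix $\lambda\in[1,1/\rho]$ with $\psi_\eta'(\lambda)=0$.

*Choice of a direction.* Suppose first that $\eta<1$. Put
$$\mu=\frac1{1+\rho^2\lambda},\quad b_1=\rho\sqrt\eta,\quad b_2=\rho^2\sqrt{1-\eta},\quad\sigma_1^2=1-\rho^2,\quad\sigma_2^2=1-\rho^4.$$
Define $x_i=b_i/(1-\mu\sigma_i^2)$. Explicitly,
$$x_1=\frac{\sqrt\eta}{\mu\rho(1+\lambda)}\ge0,\qquad x_2=\frac{\sqrt{1-\eta}}{\mu(\lambda+\rho^2)}>0.$$
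We have $\psi_\eta'(\lambda)=\rho^2\mu^2(x_1^2+x_2^2-1)$, so $x_1^2+x_2^2=1$. Since $x_i-b_i=\mu\sigma_i^2x_i$,
$$\sum_{i=1}^2\frac{(x_i-b_i)^2}{\sigma_i^2}=\mu\sum_{i=1}^2x_i(x_i-b_i)=\mu-\mu x_1b_1-\mu x_2b_2=\psi_\eta(\lambda).\tag{5}$$

*The encoders.* Let $t=\sqrt{2\log(1/\delta)}$, and assume $t\ge1$. Use Lemma 7 with
$$\varphi_X(z)=\frac{x_1}{x_2}z,\qquad\varphi_Y(z)=K\,\mathbf 1\{z\ge\sqrt\eta\,t\}.$$
Let $m\to\infty$ and then $K\to\infty$. In the limit, the first modality ranks by $x_1G_j+x_2S_j$. The second puts the *preferred* items, those with $G'_j\ge\sqrt\eta\,t$, first. It orders each of its two groups by $S'_j$. For each $n,k$, finite choices of $K$ and $m$ attain the limiting alignment and hubness within a factor of two. It suffices to analyze the limit.

*Hubness.* The number $N$ of preferred items is binomial, with success probability $p_0=\delta^{\eta+o(1)}$. When $N\ge k$, independent queries choose independent uniform $k$-subsets of these items. Therefore
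$$\delta H_g\le\mathbb E\min\{1,k/N\}\le\mathbb E\frac{2k}{N+1}\le\frac{2k}{np_0}.$$
Thus $H_g\le\delta^{-\eta-o(1)}$.

*Alignment.* Flag an item in the first modality if $x_1G+x_2S\ge t+1$. Flag it in the second if $G'\ge\sqrt\eta\,t$ and $S'\ge\sqrt{1-\eta}\,t$. Each ranking puts its flagged items first. The bound $\Pr(G\ge z)\le\frac12e^{-z^2/2}$ for $z\ge0$ shows that each flag has probability at most $\delta/4$.

Since $x_1+x_2\ge1$, both flags are raised whenever
$$(G',S',G,S)\in t\big(\sqrt\eta,\sqrt{1-\eta},x_1,x_2\big)+[1,2]^4.$$
Factor the density into that of $(G',S')$ and the conditional density of $(G,S)$. By (5), it equals
$$\exp\Big(-\tfrac12t^2\big(1+\psi_\eta(\lambda)\big)+O(t)\Big)$$
throughout this box. Lemma 5 now gives $A\ge\delta^{\psi_\eta(\lambda)+o(1)}\ge\delta^{\theta(\eta)+o(1)}$.

For $\eta=1$, the hubness constraint is automatic. Use the construction for $\eta'<1$, let $\eta'$ increase to one sufficiently slowly, and apply the continuity of $\theta$. ∎

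### A.7 General Inequalities

**Gaussian noise.** Let $\xi,\zeta$ be standard Gaussian vectors whose coordinate pairs are independent, with correlation $r\in[0,1)$. Let $\alpha,\beta$ take values in $[0,1]$. We use two published results.

- *Noise stability* (Borell, 1985; see Mossel and Neeman, 2015, for the functional form). If $\mathbb E\alpha,\mathbb E\beta\le\delta$, then $\mathbb E[\alpha(\xi)\beta(\zeta)]\le\Lambda_r(\delta)$. Parallel half-spaces attain equality.
- *Hypercontractivity* (Nelson, 1973). For $q\ge1$ and $p=1+r^2(q-1)$,
$$\big\|\mathbb E[\alpha(\xi)\mid\zeta]\big\|_q\le\|\alpha\|_p\le(\mathbb E\alpha)^{1/p}.\tag{6}$$

Both extend to countably many coordinates by martingale convergence. They also apply to functions that use private noise, which can be averaged out first.

**Kissing numbers.** The balls of radius $1/2$ around a strict kissing configuration are disjoint and lie in a ball of radius $3/2$. Hence $\tau_d\le3^d$. For a maximal configuration $\{v_i\}$, the caps $\{x:\langle x,v_i\rangle\ge1/2\}$ cover the unit sphere. Each has normalized measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2), so $\tau_d\ge e^{d/8}$.
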